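# Convex Interpolation of Scattered Data in $R^3$ with Nearly Minimal Bending Energy

Claude

*Autonomous unpublished manuscript*

For $n$ strictly convex scattered data, an explicit convex interpolant with Lipschitz gradient is obtained from a convex minimization problem for the slopes. Its bending energy, taken over a disc whose concentric half contains the sites, is at most $C\log n$ times the minimum over all convex interpolants, where $C$ is an absolute constant. The same bound holds in comparison with all interpolating surfaces, convex or not, which lie below the piecewise linear convex interpolant and have supporting planes at the data. For this comparison the order $\log n$ is exact.

## 1. INTRODUCTION

In [2], Andersson, Elfving, Iliev, and Vlachkova adapted the minimum norm network of Nielson [18] to convex data $(V_i,z_i)\in R^2\times R$, $i=1,\dots,n$. They characterized the smooth interpolating network which is convex on each edge of a triangulation and has the least $L^2$-norm of the second derivative. The passage to a convex $C^1$ surface was left open [2, Remark 1.1].

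The network norm is a substitute for the bending energy

$$\sigma(F)=\int_\Omega |D^2F|^2,\qquad |D^2F|^2=F_{11}^2+2F_{12}^2+F_{22}^2 .$$

Here we treat the underlying problem of finding a convex interpolating surface for which $\sigma$ is small. The domain $\Omega$ is any disc such that the concentric disc of half the radius contains the sites $V_i$. Our method has three steps.

(i) *Envelopes.* A convex interpolant with slopes $g_i$ at the sites lies above the maximum $m$ of its $n$ tangent planes, and below the piecewise linear convex interpolant $l$.

(ii) *Choice of the slopes.* From $m$ and $l$ we form an explicit function $\kappa$, which measures the curvature needed to pass between them. We minimize $\int_\Omega\kappa^2$, which is a convex function of the slopes.

(iii) *Blending.* Each pair of tangent planes is joined by a smooth convex fillet. The planes and fillets are then combined in a single formula, (3.3) below.

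For univariate data, best convex interpolation was settled by Hornung [10], Iliev and Pollul [11], and Micchelli, Smith, Swetits, and Ward [15]. For edge convex networks in other norms see Vlachkova [23]. Smooth convex surfaces through strictly convex data are constructed in [2, Lemma 3.1], by Carnicer [6], and by Leung and Renka [13], but their energy is not compared with the minimum.

Convex extension with a uniform norm is well developed. Azagra and Mudarra [4] proved Whitney theorems for convex functions of class $C^1$ and $C^{1,\omega}$; see also [16]. For prescribed slopes the least $L^\infty$-norm of the Hessian is given by a two-point inequality [3, 22], and Drake [7] treated strongly convex data without slopes. For integral norms without a shape constraint we mention Israel [12], Shvartsman [19, 20], and Fefferman, Israel, and Luli [9]. We know of no earlier estimate of this kind for convex interpolation in an integral norm in more than one variable.

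Let $\sigma_c$ be the least energy of a convex interpolant. Let $\sigma_o$ be the least energy of an arbitrary function between $m$ and $l$, the slopes being free. In Section 2 we show that $\sigma_o$ is equivalent to the minimum in step (ii). The main result, Theorem 3.1, states that whenever this minimum is finite, in particular for strictly convex data, our surface $F$ satisfies

$$\sigma_o\leqslant\sigma_c\leqslant\sigma(F)\leqslant C\sigma_o\log n .$$

Nothing is assumed about the spacing of the sites, the angles of a triangulation, or the degree of strict convexity. In Section 4 we construct data with $\sigma_c\geqslant c\,\sigma_o\log n$. Thus the worst-case cost of convexity between the two envelopes is of the exact order $\log n$.

The function $\kappa$ is modelled on the sharp maximal functions of Sobolev extension theory, cf. [20]. Insertion of a smooth function between two obstacles is familiar, for the uniform norm, from Ilmanen's lemma [5]. Formula (3.3) uses exponential smoothing of a maximum [17], which was applied to convex data in [14]. Minimization over the smoothing parameter also occurs in [1].

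*Remark* 1.1. The restriction of $F$ to any triangulation is an edge convex network with a convex $C^1$ extension, but it need not be the network of [2]. For a prescribed network we obtain only an approximate extension (Corollary 3.1). The lower bound in Section 4 concerns $\sigma_c/\sigma_o$. It does not exclude a different construction whose energy is within a constant factor of $\sigma_c$.

## 2. THE MINIMIZATION PROBLEM WITH OBSTACLES

Let $n\geqslant3$, let $V_1,\dots,V_n\in R^2$ be distinct and not all collinear, and let $D$ be their convex hull. We fix an open disc $\Omega$ of radius $R$ such that $D$ lies in the concentric disc of radius $R/2$. Points of $R^2$ are denoted by $x,y$, and $B(x,t)$ is a closed disc. The letters $C$ and $c$ denote positive absolute constants. Recall that functions in $W^{2,2}(\Omega)$ are continuous on $\overline\Omega$.

DEFINITION 2.1. The data are *convex* (*strictly convex*) if they are samples of a convex (strictly convex) function. Slopes $g=(g_1,\dots,g_n)\in(R^2)^n$ are *admissible* if the affine functions

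$$L_i(x)=z_i+g_i\cdot(x-V_i)$$

satisfy $L_i(V_j)\leqslant z_j$ for all $i,j$.

We assume throughout that the data are convex. Let $l$ be the largest convex function on $D$ with $l(V_i)\leqslant z_i$ for all $i$. It is piecewise linear and interpolates the data. For admissible $g$ put $m=\max_iL_i$. Then $m\leqslant l$ on $D$, with equality at the sites. We consider the problem

($\mathbf P_o$) *Minimize $\sigma(G)$ over admissible $g$ and $G\in W^{2,2}(\Omega)$ such that*

$$G\geqslant m\ \text{ on }\Omega,\qquad G\leqslant l\ \text{ on }D. \tag{2.1}$$

Its infimum is denoted by $\sigma_o$. The side conditions are linear in $(g,G)$, and they force $G$ to interpolate.

Two of the $L_i$ with the same slope coincide. From now on, sums and extrema over $i,j$ refer to the distinct functions $L_i$. If there is only one, the data are affine and we put $\kappa=0$, $F=L_1$. This trivial case is omitted in the proofs. For $i\neq j$ define

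$$s_{ij}=|g_i-g_j|,\qquad \gamma_{ij}=2l-L_i-L_j,\qquad w_{ij}(x)=\min_{y\in D}\bigl(\gamma_{ij}(y)+s_{ij}|x-y|\bigr),$$

and let

$$\kappa(x)=\max_{i\ne j}\frac{s_{ij}^2}{w_{ij}(x)},\qquad N(g)=\int_\Omega\kappa^2 . \tag{2.2}$$

The function $\gamma_{ij}$ is convex on $D$ and satisfies $\gamma_{ij}\geqslant|L_i-L_j|$. The function $w_{ij}$ has Lipschitz constant $s_{ij}$.

LEMMA 2.1. *We have*

$$\kappa(x)=4\sup_{y\in D,\ h\neq0}\frac{\bigl(m(y+h)+m(y-h)-2l(y)\bigr)_+}{(|x-y|+|h|)^2}. \tag{2.3}$$

*The function $N$ is convex and attains its minimum on the polyhedron of admissible slopes. The minimum is finite if the data are strictly convex.*

*Proof.* Fix $i\ne j$ and $y\in D$, and put $a=\gamma_{ij}(y)+s_{ij}|x-y|$. For the best direction of $h$,

$$L_i(y+h)+L_j(y-h)-2l(y)=s_{ij}t-a,\qquad t=|x-y|+|h|.$$

The maximum of $(s_{ij}t-a)/t^2$ is $s_{ij}^2/(4a)$, attained at $t=2a/s_{ij}>|x-y|$. If $a=0$ the supremum is infinite. Terms with $i=j$ are nonpositive, and (2.3) follows.

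The values of $m$ are convex functions of $g$. Hence (2.3) shows that $N$ is convex and, by Fatou's lemma, lower semicontinuous. Since $(L_j-L_i)(V_i)\leqslant0$, we have

$$0\leqslant z_j-L_i(V_j)=\gamma_{ij}(V_j)\leqslant Rs_{ij},\qquad w_{ij}\leqslant3Rs_{ij}\ \text{ on }\overline\Omega . \tag{2.4}$$

A bound on $N$ therefore bounds all $s_{ij}$, then all $L_i(V_j)$, and then $g$. So the minimum is attained.

For strictly convex data we can arrange $L_i(V_j)<z_j$ whenever $i\neq j$. Then each $\gamma_{ij}$ is positive at all sites, hence on $D$, and $\kappa$ is bounded. ∎

THEOREM 2.1. *Let $g$ be admissible. Every $G\in W^{2,2}(\Omega)$ satisfying* (2.1) *has $\sigma(G)\geqslant cN(g)$. If $N(g)<\infty$, there is such a $G$ with $\sigma(G)\leqslant CN(g)$. In particular,*

$$c\min N\leqslant\sigma_o\leqslant C\min N .$$

For the proof we introduce a local scale. Suppose that $N(g)<\infty$. If $w_{ij}(y)=0$, then $y\in D$ and $\kappa(x)\geqslant s_{ij}/|x-y|$, which is not square integrable. Thus every $\gamma_{ij}$ has a positive minimum, and $\kappa$ is bounded and continuous on $R^2$. Put

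$$r(x)=\min_{i\neq j}\,w_{ij}(x)/s_{ij}.$$

This function has Lipschitz constant $1$ and a positive lower bound.

LEMMA 2.2. *Let $N(g)<\infty$ and $x\in R^2$. Write $r=r(x)$, $\kappa=\kappa(x)$, and choose $k$ with $L_k(x)=m(x)$.*

(a) *On $B(x,r/2)$ the functions $r(\cdot)$ and $\kappa(\cdot)$ are within a factor $2$ of their values at $x$.*

(b) *If $x\in D$ and $|h|\leqslant r$, then $m(x+h)+m(x-h)\leqslant2l(x)$.*

(c) *We have $0\leqslant m-L_k\leqslant8\kappa r^2$ on $B(x,r)$, and there is $y\in D\cap B(x,r)$ with $l(y)-L_k(y)\leqslant9\kappa r^2$.*

*Proof.* On $B(x,r/2)$ each $w_{ij}$ differs from $w_{ij}(x)$ by at most $w_{ij}(x)/2$. This gives (a). Part (b) follows from $s_{ij}|h|\leqslant w_{ij}(x)\leqslant\gamma_{ij}(x)$.

For (c), let $i,j$ attain the minimum defining $r$, and let $y$ attain the minimum defining $w_{ij}(x)$. Then $|x-y|\leqslant r$ and

$$2(l-m)(y)\leqslant\gamma_{ij}(y)\leqslant w_{ij}(x)\leqslant\kappa r^2 .$$

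Together with (2.3) this gives $m(y+h)+m(y-h)-2m(y)\leqslant4\kappa r^2$ for $|h|\leqslant2r$. If the affine function $L$ supports $m$ at $y$, it follows that $0\leqslant m-L\leqslant4\kappa r^2$ on $B(y,2r)\supset B(x,r)$. Hence, for $|h|\leqslant r$,

$$(m-L_k)(x+h)\leqslant m(x+h)+m(x-h)-2m(x)\leqslant8\kappa r^2 .$$

Both assertions of (c) follow. ∎

By Vitali's covering lemma there are finitely many points $p_\nu\in\overline\Omega$ such that, with $r_\nu=r(p_\nu)$, the discs $B(p_\nu,r_\nu/40)$ are disjoint and the discs $B(p_\nu,r_\nu/8)$ cover $\overline\Omega$. By (a), the discs $B(p_\nu,r_\nu/2)$ have bounded overlap. By (2.4) we have $r_\nu\leqslant3R$, so each of these discs meets $\Omega$ in a set of area at least $cr_\nu^2$. Consequently

$$\sum_\nu\kappa(p_\nu)^2r_\nu^2\leqslant CN(g). \tag{2.5}$$

*Proof of Theorem* 2.1. Let $G$ satisfy (2.1). For $x\in\Omega$ define

$$M(x)=\sup_{t>0}\Bigl(t^{-2}\int_{B(x,t)\cap\Omega}|D^2G|^{3/2}\Bigr)^{2/3}.$$

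For $t\leqslant2R$ the set $B(x,t)\cap\overline\Omega$ is convex and contains a disc of radius $ct$. By the Bramble–Hilbert lemma [8] and the embedding $W^{2,3/2}\subset L^\infty$, there is an affine function $A$ such that

$$|G-A|\leqslant Ct^2M(x)\quad\text{on }B(x,t)\cap\overline\Omega . \tag{2.6}$$

If $y\in D$ and $|h|\leqslant R/2$, then

$$m(y+h)+m(y-h)-2l(y)\leqslant G(y+h)+G(y-h)-2G(y).$$

Applying (2.6) with $t=|x-y|+|h|$, we see that the quotient in (2.3) is at most $CM(x)$.

Next take $t=2R$. If an affine function $L\leqslant G$ touches $G$ at $y\in D$, then $L-A\leqslant CR^2M(x)$ on $B(y,R/2)$ and $(L-A)(y)\geqslant-CR^2M(x)$. Thus $|\nabla L-\nabla A|\leqslant CRM(x)$. Any two such functions $L,L'$ therefore satisfy

$$|\nabla L-\nabla L'|\leqslant CR\inf_\Omega M. \tag{2.7}$$

For $|h|>R/2$ the quotient in (2.3) is at most $\max s_{ij}/|h|\leqslant CM(x)$. We have proved $\kappa\leqslant CM$ on $\Omega$. The Hardy–Littlewood maximal theorem in $L^{4/3}$ [21] gives

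$$N(g)\leqslant C\int_\Omega M^2\leqslant C\sigma(G). \tag{2.8}$$

Conversely, let $N(g)<\infty$. Let $G_\nu$ be the convolution of $m$ with a standard nonnegative radial mollifier of radius $r_\nu/2$. Convexity of $m$ and Lemma 2.2 give, on $B(p_\nu,r_\nu/2)$,

$$0\leqslant G_\nu-m\leqslant8\kappa(p_\nu)r_\nu^2,\qquad|D^2G_\nu|\leqslant C\kappa(p_\nu),$$

and $G_\nu\leqslant l$ at the points of $D$ in this disc. Take a smooth nonnegative partition of unity $\chi_\nu$ on $\overline\Omega$, with supports in $B(p_\nu,r_\nu/4)$ and $|D^a\chi_\nu|\leqslant Cr_\nu^{-a}$ for $a\leqslant2$. Then $G=\sum\chi_\nu G_\nu$ satisfies (2.1).

If $x$ lies in the supports of $\chi_\nu$ and $\chi_{\nu'}$, the displayed estimates hold for both indices on $B(x,r(x)/5)$. By Taylor's formula,

$$|D^a(G_\nu-G_{\nu'})(x)|\leqslant C\kappa(x)r(x)^{2-a},\qquad a=0,1,2 .$$

Writing $G=G_{\nu'}+\sum_\nu\chi_\nu(G_\nu-G_{\nu'})$, we obtain $|D^2G|\leqslant C\kappa$ on $\Omega$. ∎

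*Remark* 2.1. In (2.2) one may measure $x-y$ in the maximum norm and $g_i-g_j$ in the dual norm. Then $N$ changes by a bounded factor and remains convex. The function $1/\kappa$ becomes piecewise linear, with a number of pieces polynomial in $n$, so the integral can be evaluated in closed form.

## 3. THE CONVEX MINIMIZATION PROBLEM

We turn to the problem

($\mathbf P_c$) *Minimize $\sigma(F)$ over convex $F\in W^{2,2}(\Omega)$ with $F(V_i)=z_i$, $i=1,\dots,n$.*

Its infimum is denoted by $\sigma_c$. A convex interpolant satisfies (2.1) when the $g_i$ are subgradients at the sites. Hence $\sigma_o\leqslant\sigma_c$. The partition of unity in Section 2 does not preserve convexity, so another construction is required.

Let $g$ be admissible with $N(g)<\infty$. We replace $w_{ij}$ by the smoother function

$$W_{ij}(x)=\min_{y\in D}\bigl(\gamma_{ij}(y)^2+s_{ij}^2|x-y|^2\bigr)^{1/2},$$

which satisfies $w_{ij}/\sqrt2\leqslant W_{ij}\leqslant w_{ij}$. For $t\geqslant0$ put

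$$\psi(t)=\tfrac1{100}\bigl(\tfrac12-t\bigr)_+^2+\tfrac{49}2\bigl(\tfrac1{100}-t\bigr)_+^2 .$$

Then $\psi'(0)=-\frac12$. Since $(\frac1{100}-t)_+\leqslant\frac1{50}(\frac12-t)_+$, we also have

$$\tfrac1{100}\bigl(\tfrac12-t\bigr)_+^2\leqslant\psi(t)\leqslant\tfrac1{50}\bigl(\tfrac12-t\bigr)_+^2,\qquad|\psi'(t)|\leqslant\bigl(\tfrac12-t\bigr)_+ . \tag{3.1}$$

The *fillet* between $L_i$ and $L_j$ is

$$f_{ij}=\max(L_i,L_j)+e_{ij},\qquad e_{ij}=W_{ij}\,\psi\bigl(|L_i-L_j|/W_{ij}\bigr). \tag{3.2}$$

Our surface is

$$F(x)=\inf_{T>0}\ T\log\Bigl(\sum_i\exp\frac{L_i(x)}T+n^{-4}\sum_{i<j}\exp\frac{f_{ij}(x)}T\Bigr). \tag{3.3}$$

We can now state the main result.

THEOREM 3.1. *Let $g$ be admissible with $N(g)<\infty$. Then $F$ is convex on $R^2$, has a Lipschitz gradient, and satisfies* (2.1). *In particular $F(V_i)=z_i$ and $\nabla F(V_i)=g_i$. Moreover,*

$$|D^2F|\leqslant C\kappa\log n\quad\text{a.e.},\qquad\sigma(F)\leqslant CN(g)\log n. \tag{3.4}$$

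*If the data are strictly convex, or more generally if $\sigma_o<\infty$, and $g$ minimizes $N$, then*

$$\sigma_o\leqslant\sigma_c\leqslant\sigma(F)\leqslant C\sigma_o\log n. \tag{3.5}$$

The proof rests on four lemmas.

LEMMA 3.1. *Each $f_{ij}$ is convex, has a Lipschitz gradient, and satisfies $|D^2f_{ij}|\leqslant C\kappa$ a.e. and $f_{ij}\leqslant l$ on $D$. At points where $L_i\geqslant L_j$,*

$$|\nabla f_{ij}-g_i|\leqslant s_{ij},\qquad|\nabla f_{ij}-g_i|^2\leqslant C\kappa e_{ij}. \tag{3.6}$$

*Proof.* We omit the indices $ij$. The function $W$ is convex, being a partial minimum of a jointly convex function. Its square is a Moreau envelope of the convex function $\gamma^2$, so it has a Lipschitz gradient and $D^2(W^2)\leqslant2s^2I$. Hence $|\nabla W|\leqslant s$ and $0\leqslant D^2W\leqslant(s^2/W)I$.

The function $\varphi(t)=|t|/2+\psi(|t|)$ is convex and has a Lipschitz derivative. With $t=(L_i-L_j)/W$ we have

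$$f=\tfrac12(L_i+L_j)+W\varphi(t).$$

The function $(a,W)\mapsto W\varphi(a/W)$ is convex. It is nondecreasing in $W$, because $\varphi-t\varphi'\geqslant0$. Thus $f$ is convex. Its gradient is

$$\nabla f=\tfrac12(g_i+g_j)+\varphi'(t)(g_i-g_j)+\bigl(\varphi(t)-t\varphi'(t)\bigr)\nabla W .$$

The two coefficients are bounded Lipschitz functions of $t$, constant on each component of $|t|\geqslant\frac12$. Where $|t|\leqslant1$ we have $|\nabla t|\leqslant2s/W$. This gives $|D^2f|\leqslant Cs^2/W\leqslant C\kappa$.

Where $t\geqslant0$, the same formula and (3.1) give $|\nabla f-g_i|\leqslant2s(\frac12-t)_+$. Since $e\geqslant W(\frac12-t)_+^2/100$, we obtain (3.6).

Finally, at a point of $D$ with $a=L_i-L_j\geqslant0$ we have $W\leqslant\gamma=2(l-L_i)+a$. Therefore $e\leqslant(W/2-a)_+\leqslant l-L_i$. ∎

Let $\{f_\alpha\}$ be the family of all planes $L_i$ and all fillets $f_{ij}$. It has at most $n^2$ members. Put

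$$v=\max_\alpha f_\alpha,\qquad H=v-m,\qquad d_\alpha=v-f_\alpha .$$

Then $v\geqslant m$, and $v\leqslant l$ on $D$. The next lemma is the central step. It shows that wherever two of the highest functions meet at an angle, the gap $H$ is large enough to round off that angle.

LEMMA 3.2. *If $L_k(x)=m(x)$, then for every $\alpha$,*

$$|\nabla f_\alpha(x)-g_k|^2\leqslant C\kappa(x)\bigl(H(x)+d_\alpha(x)\bigr). \tag{3.7}$$

*Proof.* All functions are evaluated at $x$ unless another point is indicated. For any three distinct indices,

$$W_{ij}\leqslant\Bigl(1+\frac{2s_{jk}}{s_{ik}}\Bigr)W_{ik}+|L_j-L_k|. \tag{3.8}$$

Indeed, let $y$ attain the minimum defining $W_{ik}$. Then

$$|x-y|\leqslant W_{ik}/s_{ik},\qquad\gamma_{ij}(y)\leqslant\gamma_{ik}(y)+|L_j-L_k|+s_{jk}|x-y| .$$

Using this $y$ in the definition of $W_{ij}$, together with $s_{ij}\leqslant s_{ik}+s_{jk}$, gives (3.8).

First let $f_\alpha=L_i$ with $i\ne k$, and put $b=L_k-L_i\geqslant0$. We have $e_{ik}\leqslant H$. If $W_{ik}\geqslant4b$, then (3.1) gives $e_{ik}\geqslant W_{ik}/1600$. Hence

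$$W_{ik}\leqslant\max(4b,1600H),\qquad s_{ik}^2\leqslant C\kappa(b+H). \tag{3.9}$$

This proves (3.7) for planes.

Now let $f_\alpha=f_{ij}$ with $L_i\geqslant L_j$. Write

$$a=L_i-L_j,\qquad b=L_k-L_i,\qquad e=e_{ij},\qquad W=W_{ij}.$$

We claim that

$$b\leqslant400H\quad\text{or}\quad e\leqslant b/2 . \tag{3.10}$$

Suppose that both fail. Then $b>0$, so $i,j,k$ are distinct, and $W_{ik}\leqslant4b$ by (3.9). Since $e>0$, the number $Z=W/2-a$ is positive. By (3.1), $e\leqslant Z^2/(50W)\leqslant Z/100$. Thus

$$b\leqslant Z/50\leqslant W/100 .$$

From (3.8) we get

$$W\leqslant4b+8b\,s_{jk}/s_{ik}+W/2+b,$$

and so $s_{ik}/s_{jk}\leqslant18b/W$. We apply (3.8) again, with $i$ and $j$ interchanged, and obtain

$$W_{jk}\geqslant\frac{W-b}{1+36b/W}\geqslant W-37b .$$

The function $u\mapsto(u/2-a-b)_+^2/u$ is nondecreasing for $u>0$. Therefore

$$H\geqslant e_{jk}\geqslant\frac{(Z-39b/2)^2}{100(W-37b)}\geqslant\frac{Z^2}{400W}\geqslant\frac e8>\frac b{16}.$$

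This contradicts $b>400H$, and (3.10) is proved.

Since $d_\alpha=H+b-e\geqslant0$, either alternative in (3.10) gives $b+e\leqslant C(H+d_\alpha)$. Now (3.7) follows from (3.6) and (3.9). ∎

LEMMA 3.3. *The function $F$ is convex, $m\leqslant F\leqslant v$, its gradient is Lipschitz, and $|D^2F|\leqslant C\kappa\log n$ a.e.*

*Proof.* Denote the expression under the infimum in (3.3) by $S(x,T)$. The logarithm of a positively weighted sum of exponentials is convex and increasing in each argument. Taking its perspective and substituting the convex functions $f_\alpha$, we see that $S$ is jointly convex in $(x,T)$. Also $S\geqslant m$, and $S(x,T)\to v(x)$ as $T\to0$. Hence $F$ is convex and $m\leqslant F\leqslant v$.

Fix $T$. Let $\omega_\alpha\in\{1,n^{-4}\}$ be the coefficients in (3.3), and put

$$\pi_\alpha=\omega_\alpha\exp\bigl((f_\alpha-S)/T\bigr).$$

These numbers sum to $1$. From $\pi_\alpha\leqslant\exp((f_\alpha-m)/T)$ we get

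$$\sum\pi_\alpha d_\alpha\leqslant H+T\sum\pi_\alpha\log(1/\pi_\alpha)\leqslant H+2T\log n .$$

Almost everywhere, $D_x^2S$ is the sum of $\sum\pi_\alpha D^2f_\alpha$ and $T^{-1}$ times the covariance matrix of the vectors $\nabla f_\alpha$ under the weights $\pi_\alpha$. The trace of this covariance matrix is at most $\sum\pi_\alpha|\nabla f_\alpha-g_k|^2$. Lemmas 3.1 and 3.2 give

$$|D_x^2S|\leqslant C\kappa\,(\log n+H/T)\quad\text{a.e.} \tag{3.11}$$

We show that for every $x$ and all sufficiently small $h$,

$$F(x+h)+F(x-h)-2F(x)\leqslant C\kappa(x)|h|^2\log n. \tag{3.12}$$

Suppose first that $H=H(x)>0$. For $T=H/(3\log n)$ the sum in (3.3) is at most $\frac32n\exp(m/T)$. Hence $F(x)\leqslant m(x)+2H/3<v(x)$. The total weight exceeds $1$, so $S(x,T)\to\infty$ as $T\to\infty$. The infimum is therefore attained at some $T_0>0$. From $S\geqslant v-4T\log n$ it follows that

$$T_0\geqslant H/(12\log n).$$

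The function $S(\cdot,T_0)$ touches $F$ from above at $x$. Since $\kappa$ and $H$ are continuous, (3.11) gives (3.12).

Suppose next that $H(x)=0$. By Lemma 3.2, every $f_\alpha$ with $d_\alpha(x)=0$ has the same value and gradient at $x$ as $L_k$. The remaining $f_\alpha$ are below $L_k$ near $x$. Now (3.12) follows from $L_k\leqslant F\leqslant v$ and Lemma 3.1.

A continuous univariate function is convex if at each point all its sufficiently small symmetric second differences are nonnegative. Applying this on segments, we find from (3.12) that on any disc $B$ the function

$$F(x)-C\bigl(\sup\nolimits_B\kappa\bigr)|x|^2\log n$$

is concave. Since $F$ is convex and $\kappa$ is bounded and continuous, the remaining assertions follow. ∎

The pointwise bound alone would give a factor $\log^2n$ in the energy. One logarithm is removed by the following estimate in the mean.

LEMMA 3.4. *For every $x$ we have $\int_{B(x,r(x)/4)}\Delta F\leqslant C\kappa(x)r(x)^2$.*

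*Proof.* Let $r,\kappa,k,y$ be as in Lemma 2.2, and let $H$ and $d_\alpha$ denote values at $x$. Choose $\beta$ with $d_\beta=0$. Convexity of $f_\beta$ and Lemma 3.2 give

$$9\kappa r^2\geqslant l(y)-L_k(y)\geqslant f_\beta(y)-L_k(y)\geqslant H-Cr\sqrt{\kappa H}.$$

Thus $H\leqslant C\kappa r^2$. By Taylor's formula and Lemmas 2.2(a), 3.1, and 3.2, every $f_\alpha$ satisfies, on $B(x,r/2)$,

$$f_\alpha-L_k\leqslant H-d_\alpha+Cr\sqrt{\kappa(H+d_\alpha)}+C\kappa r^2\leqslant2H+C\kappa r^2 .$$

Hence $0\leqslant F-L_k\leqslant C\kappa r^2$ on this disc. Take a smooth $\chi\geqslant0$ supported in it, equal to $1$ on $B(x,r/4)$, with $|\Delta\chi|\leqslant Cr^{-2}$. Since $\Delta F\geqslant0$,

$$\int_{B(x,r/4)}\Delta F\leqslant\int\chi\,\Delta F=\int(F-L_k)\Delta\chi\leqslant C\kappa r^2 .\qquad∎$$

*Proof of Theorem* 3.1. By Lemma 3.3, $F$ is convex, has a Lipschitz gradient, and satisfies (2.1) and the first inequality in (3.4). Since $F-L_i$ attains its minimum $0$ at $V_i$, we have $\nabla F(V_i)=g_i$.

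Convexity gives $|D^2F|\leqslant\Delta F$. Using the covering of Section 2, Lemmas 2.2(a), 3.3, and 3.4, and then (2.5), we obtain

$$\sigma(F)\leqslant C\log n\sum_\nu\kappa(p_\nu)\int_{B(p_\nu,r_\nu/4)}\Delta F\leqslant C\log n\sum_\nu\kappa(p_\nu)^2r_\nu^2\leqslant CN(g)\log n .$$

Finally, (3.5) follows from Lemma 2.1 and Theorem 2.1. ∎

We next apply the theorem to a prescribed network. Let $E$ be the union of the edges of a triangulation of $D$ with vertices $V_i$, and let $f$ be a continuous interpolating network on $E$. Denote by $l_E$ the largest convex function on $D$ which is at most $f$ on $E$.

COROLLARY 3.1. *Suppose that $f$ has an extension $G\in W^{2,2}(\Omega)$, not necessarily convex, such that $G\leqslant l_E$ on $D$ and at every point of $E$ some affine minorant of $G$ on $\Omega$ touches $G$. Then for $0<\varepsilon<1$ there is a convex function $F$ on $R^2$, with Lipschitz gradient, such that $F(V_i)=z_i$ for all $i$ and*

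$$\max_E|F-f|\leqslant C\varepsilon R\,\sigma(G)^{1/2},\qquad\sigma(F)\leqslant C\sigma(G)\log(n/\varepsilon).$$

*Proof.* Add to the sites an $\varepsilon R$-net of $E$ with at most $C\varepsilon^{-2}$ points. Take the values from $f$ and the slopes from the affine minorants. The enlarged data are convex, and their piecewise linear interpolant is at least $l_E$. So $G$ satisfies (2.1), and Theorems 2.1 and 3.1 give $F$ with the stated energy.

By (2.7) and (2.8), the slopes of all the minorants differ by at most $s:=C\sigma(G)^{1/2}$. By (3.6), each $v-L_i$ has Lipschitz constant at most $2s$. The same then holds for $F-L_i$, which is a convex minorant of $v-L_i$ on $R^2$. If $x\in E$ is within $\varepsilon R$ of the site $V_i$, both $F(x)-L_i(x)$ and $f(x)-L_i(x)$ therefore lie in $[0,2s\varepsilon R]$. ∎

*Remark* 3.1. Let $2<p<\infty$, and choose the slopes by minimizing $\int_\Omega\kappa^p$. Use the maximal theorem in $L^{2p/3}$ in (2.8), and the inequality $|D^2F|^p\leqslant(C\kappa\log n)^{p-1}\Delta F$ in the last step of the proof of Theorem 3.1. This gives (3.5) for the functional $\int_\Omega|D^2F|^p$, with the factor $C_p(\log n)^{p-1}$. We prove sharpness only for $p=2$.

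## 4. AN EXTREMAL EXAMPLE

We conclude by showing that the logarithm in (3.5) is necessary.

THEOREM 4.1. *For every $n\geqslant19$ there are $n$ strictly convex data and a disc $\Omega$ as in Section* 2 *such that $0<\sigma_o<\infty$ and $\sigma_c\geqslant c\,\sigma_o\log n$.*

The example has parallel creases arranged in a binary tree with $J$ levels. An arbitrary surface can use the whole available height to round off each level. For a convex surface the heights used on the different levels add up.

Define

$$\delta_0=1,\qquad\Lambda_j=2^{-j}\delta_j^{-3},\qquad\delta_{j+1}=\exp(-3\Lambda_j).$$

Since $\Lambda_{j+1}=2^{-j-1}\exp(9\Lambda_j)$, induction gives

$$\Lambda_j\geqslant j+1,\qquad\Lambda_{j+1}\geqslant8\Lambda_j,\qquad\delta_{j+1}\leqslant\delta_j^2/20. \tag{4.1}$$

Fix $J\geqslant2$. For $0\leqslant j\leqslant J$ let $A_j$ be the set of the $2^j$ numbers $\sum_{i<j}\pm\delta_i$. We regard $a\pm\delta_j$ as the children of $a\in A_j$. For $j<J$ put

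$$\tau_j=\sum_{j<i<J}\delta_i\leqslant\tfrac{20}{19}\delta_{j+1},\qquad d_j=\delta_j-\tau_j\geqslant0.9\,\delta_j,$$

and let $d_J=0$. Distinct points of $A_j$ are at least $20\delta_j$ apart. The proper descendants of $a\in A_j$ are at distances between $d_j$ and $\delta_j+\tau_j$ from $a$. The points of $A_J$ nearest to $a$ are $a\pm d_j$.

For $t\in A_J$ let $P_t(\eta)=t\eta-t^2/2$, and put

$$q(\eta)=\max_{t\in A_J}P_t(\eta)=\tfrac12\eta^2-\tfrac12\operatorname{dist}(\eta,A_J)^2 .$$

Using $t=a\pm d_j$, we find for $a\in A_j$ that

$$q(a)=\tfrac12(a^2-d_j^2),\qquad q(\eta)\geqslant q(a)+a(\eta-a)+d_j|\eta-a| . \tag{4.2}$$

Let $\mu=\delta_J$. We give the point $(\xi/\mu,\eta)\in R^2$ the coordinates $[\xi,\eta]$, so that the area element is $d\xi\,d\eta/\mu$. Let $\Omega$ be the disc of radius $4/\mu$ about the origin. The sites are of two kinds.

(a) For each $t\in A_J$, take the vertices and the centroid of a nondegenerate triangle lying in $\xi\leqslant0$ and within Euclidean distance $\mu$ of $[0,t]$.

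(b) For each $j<J$ and $a\in A_j$, take the point $[\delta_{j+1},a]$.

There are $5\cdot2^J-1$ sites, all in the concentric half of $\Omega$. The data are the values of the convex function $q(\eta)+\xi_+$. On the triangle belonging to $t$ this function equals $P_t$.

LEMMA 4.1. *These data have admissible slopes with $N(g)\leqslant CJ/\mu$.*

*Proof.* At the sites (a) we use the planes $P_t$. At $[\delta_{j+1},a]$ we use the plane

$$P_a(\eta)=q(a)+a(\eta-a)+\delta_{j+1},$$

which is also independent of $\xi$.

For fixed $j<J$, call a site *high* if it is of kind (b) with level at most $j$. High sites have $\xi\geqslant\delta_{j+1}$. All other sites satisfy

$$|\xi|\leqslant\delta_{j+1},\qquad|\eta-a|\geqslant d_j-\mu\geqslant0.8\,\delta_j\quad\text{for all }a\in A_j. \tag{4.3}$$

By (4.2), the data value $z$ at any site satisfies $z-P_a\geqslant\xi_++d_j|\eta-a|-\delta_{j+1}$ for $a\in A_j$. The right side is nonnegative in both cases. Thus the slopes are admissible.

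Let $b\neq b'$ be two nodes of the tree with last common ancestor $a\in A_j$, named so that $b'\neq a$. Let $s,\gamma,w$ be the quantities of Section 2 for the pair $P_b,P_{b'}$. Then $0.9\delta_j\leqslant s\leqslant3\delta_j$. For a proper descendant $u\in A_i$ of $a$,

$$P_u(a)-q(a)=\tfrac12\bigl(d_j^2-(u-a)^2-d_i^2\bigr)+\delta_{i+1},$$

where the last term is absent if $i=J$. This number lies in $[-3\delta_{j+1},\delta_{j+1}]$, and so does $P_a(a)-q(a)$. Consequently, at every site,

$$\gamma\geqslant|P_b-P_{b'}|\geqslant0.9\,\delta_j|\eta-a|-4\delta_{j+1}. \tag{4.4}$$

Put $\Theta_a=\delta_{j+1}+|\xi|+\delta_j|\eta-a|$. Since $P_{b'}\leqslant q+\delta_{j+1}/20$, at a high site we have $\gamma\geqslant z-P_{b'}\geqslant\xi/2$. With (4.4) this gives $\Theta_a\leqslant14\gamma$. At the other sites, (4.1) and (4.3) give $\delta_j|\eta-a|\geqslant16\delta_{j+1}$, and (4.4) again yields $\Theta_a\leqslant14\gamma$.

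The function $\Theta_a/14$ is convex, so by the definition of $l$ it is at most $\gamma$ on all of $D$. Its Lipschitz constant is less than $s$, so $w\geqslant\Theta_a/14$ on $R^2$. Thus $s^2/w\leqslant C\delta_j^2/\Theta_a$ for all pairs with last common ancestor $a$. It follows that

$$N(g)\leqslant\frac C\mu\sum_{j<J}\sum_{a\in A_j}\delta_j^4\int_{-4}^4\int_{-\infty}^\infty\frac{d\eta\,d\xi}{\Theta_a^2}\leqslant\frac C\mu\sum_{j<J}2^j\delta_j^3\log\frac5{\delta_{j+1}}\leqslant\frac{CJ}\mu .\qquad∎$$

LEMMA 4.2. *For these data, $\sigma_c\geqslant(J-1)^2/(16\mu)$.*

*Proof.* Let $F\in W^{2,2}(\Omega)$ be any convex interpolant. It agrees with $P_t$ at the vertices and the centroid of a triangle, hence on the whole triangle. Thus each $P_t$ supports $F$, and $F\geqslant q$ on $\Omega$.

Put $Y=2/\mu$ and $f_\xi(\eta)=F[\xi,\eta]$ for $0\leqslant\xi\leqslant\delta_1$, $|\eta|\leqslant Y$. Define

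$$\hat f(p)=\min_{|\eta|\leqslant Y}\bigl(f(\eta)-p\eta\bigr),\qquad\rho_j(\xi)=2^{-j}\sum_{a\in A_j}\bigl(\hat f_\xi(a)-\hat q(a)\bigr).$$

Each $\rho_j$ is nonnegative and convex in $\xi$. By (4.2), for $a\in A_j$ we have $\hat q(a)=q(a)-a^2=-\frac12(a^2+d_j^2)$. Interpolation at the sites (b) therefore gives

$$\rho_j(\delta_{j+1})\leqslant\delta_{j+1},\qquad j<J. \tag{4.5}$$

Moreover,

$$\hat q(a)-\tfrac12\bigl(\hat q(a+\delta_j)+\hat q(a-\delta_j)\bigr)=\tfrac12(\delta_j^2+d_{j+1}^2-d_j^2)\leqslant2\delta_{j+1}. \tag{4.6}$$

Since $\hat f_\xi$ is concave, (4.6) implies $\rho_1\leqslant\rho_0+2\delta_1$. In particular $\rho_1(\delta_1)\leqslant3\delta_1$.

For almost every $\xi$ the function $f=f_\xi$ belongs to $W^{2,2}(-Y,Y)$. Fix such a $\xi$, and put $\mathcal E(\xi)=\int_{-Y}^Y(f'')^2$. Let $t^*=\max A_J$. The point $[\xi,0]$ lies in $D$ and all data values are at most $1$, so $f(0)\leqslant1$. Also $f(\pm Y)\geqslant t^*Y-1$. Hence $f'$ takes every value in $[-t^*+\mu,\,t^*-\mu]$.

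For $j<J$ and $a\in A_j$ we have $|a|\leqslant t^*-\delta_j$. We can therefore choose $\eta_-<\eta_0<\eta_+$ with $f'(\eta_0)=a$ and $f'(\eta_\pm)=a\pm\delta_j/2$. Evaluating at $\eta_\pm$ and using convexity, we get

$$\hat f(a\pm\delta_j)\leqslant\hat f(a)\mp\delta_j\eta_0-\tfrac12\delta_j|\eta_\pm-\eta_0| .$$

Consequently

$$\hat f(a)-\tfrac12\bigl(\hat f(a+\delta_j)+\hat f(a-\delta_j)\bigr)\geqslant\tfrac14\delta_j(\eta_+-\eta_-).$$

The intervals $[\eta_-,\eta_+]$ belonging to the $2^j$ points of $A_j$ are disjoint, and $f'$ increases by $\delta_j$ on each. By the Cauchy–Schwarz inequality their total length is at least $4^j\delta_j^2/\mathcal E(\xi)$. Averaging over $a$ and using (4.6), we obtain

$$\rho_j(\xi)\geqslant\rho_{j+1}(\xi)+\frac1{4\Lambda_j\mathcal E(\xi)}-2\delta_{j+1}. \tag{4.7}$$

For $1\leqslant j<J$ let $I_j=[\exp(-2\Lambda_j),\exp(-\Lambda_j)]$ and $E_j=\int_{I_j}\mathcal E$. By (4.1), $I_j\subset(\delta_{j+1},\delta_j)$. Since $\int_{I_j}d\xi/\xi=\Lambda_j$, there is $\xi_j\in I_j$ for which (4.7) holds and

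$$\Lambda_j\xi_j\mathcal E(\xi_j)\leqslant E_j .$$

Put $\xi_0=\delta_1$ and $u_j=\rho_j(\xi_{j-1})/\xi_{j-1}$ for $1\leqslant j\leqslant J$. For $j<J$, convexity and nonnegativity of $\rho_j$ on $[\delta_{j+1},\xi_{j-1}]$, together with (4.5), give $\rho_j(\xi_j)\leqslant\delta_{j+1}+\xi_ju_j$. We substitute this in (4.7) and divide by $\xi_j$. The result is

$$u_j\geqslant u_{j+1}+\frac1{4E_j}-3\exp(-\Lambda_j),\qquad1\leqslant j<J .$$

Here $u_1\leqslant3$ and $u_J\geqslant0$. Summation gives $\sum1/E_j\leqslant16$, and hence $\sum E_j\geqslant(J-1)^2/16$. Since the $I_j$ are disjoint, $\sigma(F)\geqslant\mu^{-1}\sum E_j$. ∎

*Proof of Theorem* 4.1. Take the largest $J$ with $5\cdot2^J-1\leqslant n$, and place the remaining sites inside one of the triangles, with values from its plane. This does not affect the two lemmas. By Lemma 4.1 and Theorem 2.1 there is a function $G$ satisfying (2.1) with $\sigma(G)\leqslant CJ/\mu$.

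Now replace $z_i$ by $z_i+\varepsilon|V_i|^2$. The new data are strictly convex. The function $G+\varepsilon|x|^2$ interpolates them and has supporting planes at the sites. On $D$ it lies below the convex interpolant $l+\varepsilon|x|^2$, and hence below the new piecewise linear interpolant. Thus $\sigma_o\leqslant CJ/\mu$ for the new data when $\varepsilon$ is small.

Consider convex interpolants of the new data along a sequence $\varepsilon\to0$. If their energies are bounded, they are bounded in $W^{2,2}(\Omega)$, because their values at three noncollinear sites are bounded. A subsequence then converges weakly and uniformly to a convex interpolant of the original data. By lower semicontinuity of $\sigma$ and Lemma 4.2, the new data have $\sigma_c\geqslant(J-1)^2/(32\mu)$ for small $\varepsilon$. In particular $\sigma_o>0$ by (3.5), and

$$\sigma_c/\sigma_o\geqslant cJ\geqslant c\log n.\qquad∎$$

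## REFERENCES

1. A. AHMADI-JAVID, Entropic value-at-risk: A new coherent risk measure, *J. Optim. Theory Appl.* **155** (2012), 1105–1123.
2. L.-E. ANDERSSON, T. ELFVING, G. ILIEV, AND K. VLACHKOVA, Interpolation of convex scattered data in $R^3$ based upon an edge convex minimum norm network, *J. Approx. Theory* **80** (1995), 299–320.
3. D. AZAGRA, E. LE GRUYER, AND C. MUDARRA, Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces, *J. Funct. Anal.* **274** (2018), 3003–3032.
4. D. AZAGRA AND C. MUDARRA, Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$, *Proc. London Math. Soc.* **114** (2017), 133–158.
5. P. BERNARD, Lasry–Lions regularization and a lemma of Ilmanen, *Rend. Semin. Mat. Univ. Padova* **124** (2010), 221–229.
6. J. M. CARNICER, Multivariate convexity preserving interpolation by smooth functions, *Adv. Comput. Math.* **3** (1995), 395–404.
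7. M. K. DRAKE, Finiteness principles for smooth convex functions, arXiv:2402.16232, 2024.
8. T. DUPONT AND R. SCOTT, Polynomial approximation of functions in Sobolev spaces, *Math. Comp.* **34** (1980), 441–463.
9. C. FEFFERMAN, A. ISRAEL, AND G. K. LULI, Sobolev extension by linear operators, *J. Amer. Math. Soc.* **27** (2014), 69–145.
10. U. HORNUNG, Interpolation by smooth functions under restrictions on the derivatives, *J. Approx. Theory* **28** (1980), 227–237.
11. G. ILIEV AND W. POLLUL, Convex interpolation with minimal $L_\infty$-norm of the second derivative, *Math. Z.* **186** (1984), 49–56.
12. A. ISRAEL, A bounded linear extension operator for $L^{2,p}(R^2)$, *Ann. of Math.* **178** (2013), 183–230.
13. N. K. LEUNG AND R. J. RENKA, $C^1$ convexity-preserving interpolation of scattered data, *SIAM J. Sci. Comput.* **20** (1999), 1732–1752.
14. R. MAZUMDER, A. CHOUDHURY, G. IYENGAR, AND B. SEN, A computational framework for multivariate convex regression and its variants, *J. Amer. Statist. Assoc.* **114** (2019), 318–331.
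15. C. MICCHELLI, P. SMITH, J. SWETITS, AND J. WARD, Constrained $L_p$ approximation, *Constr. Approx.* **1** (1985), 93–102.
16. C. MUDARRA, The sharp Whitney extension theorem for convex $C^1$ Lipschitz functions, arXiv:2602.05642, 2026.
17. YU. NESTEROV, Smooth minimization of non-smooth functions, *Math. Program.* **103** (2005), 127–152.
18. G. M. NIELSON, A method for interpolating scattered data based upon a minimum norm network, *Math. Comp.* **40** (1983), 253–271.
19. P. SHVARTSMAN, Sobolev $L^2_p$-functions on closed subsets of $R^2$, *Adv. Math.* **252** (2014), 22–113.
20. P. SHVARTSMAN, Whitney-type extension theorems for jets generated by Sobolev functions, *Adv. Math.* **313** (2017), 379–469.
21. E. M. STEIN, "Singular Integrals and Differentiability Properties of Functions," Princeton Univ. Press, Princeton, NJ, 1970.
22. A. B. TAYLOR, J. M. HENDRICKX, AND F. GLINEUR, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, *Math. Program.* **161** (2017), 307–345.
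23. K. VLACHKOVA, Edge convex smooth interpolation curve networks with minimum $L_\infty$-norm of the second derivative, arXiv:2212.11981, 2022.
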